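# One necessary and sufficient condition for causal feature selection in time series with arbitrary latent common causes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which observed time series are direct or indirect causes of a target when any finite number of further series may be hidden. Mastakouri, Schölkopf and Janzing gave conditions that are complete for direct, unconfounded causes, provided that lags are unique, the target is a sink and its hidden parents have no memory. We remove all five restrictions. For nonparametric continuous-valued models and almost every choice of mechanisms, we prove that a candidate that depends on its own past is a cause **if and only if** every pole of its autocovariance generating function is also a pole of the target's, counting multiplicity. Discrete series are covered too, as long as they are not on feedback loops with other series. The condition can be tested with one rank comparison per candidate and no conditioning set. We also prove that conditional independences cannot give such a characterization.

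## 1 INTRODUCTION

Finding the drivers of one time series among many recorded ones is a routine task in the empirical sciences. The recorded series are rarely the whole system, and the missing ones usually have dynamics of their own.

Granger causality (Granger, 1969) is unreliable in this situation. The SyPI method of Mastakouri et al. (2021) handles hidden series with two conditional independence (CI) tests per candidate. Its conditions are sufficient for causation. They are shown to be necessary only for direct, unconfounded causes of a sink target, in single-lag graphs where the hidden parents of the target are memoryless. Mastakouri and Schölkopf (2020) allow the target to have effects outside the candidate pool. Fesanghary (2026) extends the tests to all ordered pairs, with a guarantee that excludes hidden confounders. FCI-type methods allow arbitrary hidden series (Entner and Hoyer, 2010; Malinsky and Spirtes, 2018; Gerhardus and Runge, 2020). Even their most informative version (Gerhardus, 2024) recovers only what Markov equivalent graphs have in common. Several results go beyond Markov equivalence for linear models with a restricted hidden part (Geiger et al., 2015; Salehkaleybar et al., 2018; Reiter et al., 2024). Section 5 discusses these and other related ideas.

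Here we identify *all* causes of the target, whether direct or indirect, confounded or not. Lags may be multiple or instantaneous, the target may act on the candidates, and hidden series may have memory and observed parents. No functional form is assumed. Faithfulness is replaced by a different genericity requirement, which we prove holds for almost every choice of mechanisms. Since the criterion asks whether the target inherits the poles of the candidate, we call the resulting method *PInT*, for **P**ole **In**heritance **T**est.

## 2 THEORY AND METHODS

The system consists of a target $Y$, candidates $X^1,\dots,X^d$ and hidden series $U^1,\dots,U^m$, all indexed by $t\in\mathbb Z$. The letters $Q,Q',W$ stand for any of these series. The number $m$, the graph and the lags are unknown.

**Terminology-Notation:**

- **T1** The "full time graph" is the causal graph on the nodes $Q_t$. The "summary graph" has an arrow $Q\to W$, for $Q\ne W$, if $Q_{t-k}\to W_t$ for some lag $k$.

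- **T2** $Q\neq W$ is a "cause" of $W$ if the summary graph has a directed path from $Q$ to $W$. The set $\mathrm{an}(W)$ consists of $W$ and its causes.

- **T3** $Q$ is "recurrent" if there is a directed path from $Q_t$ to $Q_{t+\ell}$ for some $\ell\ge1$. An arrow $Q_{t-1}\to Q_t$ suffices.

- **T4** A series is "continuous" if its range is $[0,1]$, and "discrete" if its range is a finite subset of $[0,1]$ with at least two points. Integrals $dq$ refer to the uniform probability on the range of $Q$. We write $h_Q$ for the increasing affine function with mean 0 and variance 1 under this probability.

- **T5** A "mechanism" for $Q$ is a continuous, strictly positive function $\theta_Q(q\mid \mathrm{pa})$ of the values of $Q_t$ and its parents, with $\int\theta_Q\,dq=1$. Let $B_Q$ be the space of continuous functions of the same arguments with $\int\eta\,dq=0$, under the supremum norm. The set $\Theta$ of tuples $\theta=(\theta_Q)_Q$ is open and convex in a translate of the separable Banach space $\bigoplus_Q B_Q$.

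- **T6** Fix in each $B_Q$ any sequence with dense linear span, and list all their members as $e_1,e_2,\dots$. Let $\mathcal D$ be the countable set of their nonzero finite rational combinations. A Borel set is "thin" if, for some $\eta\in\mathcal D$, it meets every line parallel to $\eta$ in length zero. A set is "negligible" if countably many thin sets cover it. "Almost every $\theta$" means outside a negligible set.

- **T7** Let $L\geq1$ bound the lags. The values $S_t$ of all series at times $t-L+1,\dots,t$ form a Markov chain on a compact space $E$. We write $\pi$ for its stationary law and $Pf(s)=\mathbb E[f(S_1)\mid S_0=s]$ for its "transfer operator" on $C(E)$.

- **T8** Let $c_Q(n)=\mathrm{Cov}(Q_0,Q_n)$, and let $q\in C(E)$ be the current value of $Q$. The "autocovariance generating function" is
$$C_Q(z)=\sum_{n\ge0}c_Q(n)z^n=\pi\big(q\,(I-zP)^{-1}(q-\pi q)\big).$$
It is meromorphic on $\mathbb C$ by Lemma 1. Let $\mathrm{ord}_Q(z)$ be the order of its pole at $z$, or 0 if there is none. We write $Q\preceq W$ if $\mathrm{ord}_Q\le \mathrm{ord}_W$ everywhere. This relation is transitive.

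T6 is a form of prevalence (Hunt et al., 1992). Suppose the mechanisms are drawn as a convergent series $\theta^0+\sum_k\xi_ke_k$, where the $\xi_k$ are independent and have densities. By Fubini's theorem, every negligible set then has probability zero. In particular, no ball is negligible. If all series are discrete, negligible sets are Lebesgue null, which is the sense in which faithfulness is generic (Meek, 1995).

**Assumptions:**

- **A1** There are finitely many series and the lags are bounded. The full time graph is **acyclic** and **invariant under time shifts**, with **no backward arrows**.
- **A2** The process is the **stationary** one generated by time-invariant mechanisms $\theta\in\Theta$.
- **A3** Every candidate is **recurrent**.
- **A4** No **discrete** series lies on a directed cycle of the summary graph.

A3 is weaker than the self-arrow assumption of SyPI. A4 is void when all series are continuous, and it never restricts arrows from a series to itself.

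Theorem 1 shows that our condition is **sufficient** for causation, and Theorem 2 that it is **necessary**. The proofs use auxiliary lemmas that are stated after Theorem 2 and proved in the Appendix.

**Intuition for the condition in Theorems 1 and 2:** A pole of $C_Q$ at $1/\lambda$ is a component of the autocovariance that decays like $\lambda^n$. Such components are passed down every arrow. A recurrent series also has a decay rate that depends on the mechanisms of its own loop. A hidden common cause passes its own rates to both $X^i$ and $Y$. But it cannot tell $Y$ about the loop of $X^i$ unless $X^i$ influences it, in which case $X^i$ is a cause of $Y$.

There are two difficulties. A nonparametric model can have infinitely many poles, which may escape to infinity as $\theta$ varies. Also, under feedback, changing the mechanism of an effect moves the poles of its cause. We handle the first with potential theory. For the second we construct a perturbation that writes the cause into the effect while remaining invisible to all children of the effect.

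**Theorem 1.** [Sufficient condition for a direct or indirect cause of $Y$] *Assume A1–A3. For almost every $\theta$, every candidate $X^i$ that satisfies*
$$\mathrm{ord}_{X^i}(z)\le \mathrm{ord}_Y(z)\quad\text{for all }z\in\mathbb C\tag{1}$$
*is a cause of $Y$.*

*Proof.* Suppose $X=X^i$ is not a cause of $Y$. We show that $\mathcal E=\{\theta: X\preceq Y\}$ is negligible. It is a Borel set by Lemma 3.

By A3 there is a cycle $\Gamma$ of arrows through $X$ that visits no series twice; it may be a single self-arrow. Let it have $g$ arrows and total lag $\ell$. Acyclicity of the full time graph gives $\ell\ge1$. No series on $\Gamma$ belongs to $\mathrm{an}(Y)$, since otherwise $X$ would cause $Y$. Put $B_\Gamma=\bigoplus_{Q\in\Gamma}B_Q$. By Lemma 1(a), $C_Y$ is constant on each slice $(\theta+B_\Gamma)\cap\Theta$.

*Step 1: every slice has a nonempty relatively open subset disjoint from $\mathcal E$.* For $Q$ on $\Gamma$, let $Q^-$ be its predecessor and $q^-$ the value of the corresponding parent. Define a point $\theta^*$ of the slice by
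$$\theta_Q^*(q\mid\mathrm{pa})=1+a\,h_Q(q)\,h_{Q^-}(q^-)\qquad(Q\in\Gamma),$$
with $a>0$ small enough for positivity. Under $\theta^*$, the nodes of the series on $\Gamma$ split into $\ell$ independent Markov chains with uniform marginals. Each step along a chain multiplies the conditional mean of $h$ by $a$. The nodes $X_0$ and $X_n$ lie on the same chain exactly when $\ell$ divides $n$, and they are then $gn/\ell$ steps apart. Hence
$$C_X(z)=\frac{\mathrm{Var}(X_0)}{1-a^gz^\ell}.$$

The poles of $C_Y$ are countable, so we can choose $a$ such that $z_0=a^{-g/\ell}$ is not one of them. Apply Lemma 1(b) at $\theta^*$ with $R>z_0$. Take a circle $\gamma$ around $z_0$ so small that its closed disc contains no pole of $C_Y$ and no other pole of $C_X$, and that $\det(I-zA(\theta^*))\neq0$ on $\gamma$. Then $\oint_\gamma C_X\,dz$ is nonzero at $\theta^*$ and continuous near $\theta^*$. At all nearby points of the slice, $C_X$ therefore has a pole inside $\gamma$, while $C_Y$ has none.

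*Step 2: a line parallel to $\eta\in B_\Gamma\setminus\{0\}$ that contains a point of $\Theta\setminus\mathcal E$ meets $\mathcal E$ in length zero.* Write the part of the line inside $\Theta$ as $\theta+s\eta$, with $s$ in an open interval. By Weierstrass's theorem there is an entire function $F$ whose zeros are exactly the poles of $C_Y$, with multiplicity. It does not depend on $s$. Write $F(z)C_X(z)=\sum_n a_n(s)z^n$. Then
$$\theta+s\eta\in\mathcal E\iff FC_X\text{ is entire}\iff |a_n(s)|^{1/n}\to0 .$$
The Taylor coefficients of $F$ are bounded. By Lemma 1(b), each $s$ therefore has a complex neighbourhood on which all $a_n$ are holomorphic and $|a_n|\le K^n$ for some $K$ and all $n\ge1$. Lemma 4 gives the claim.

*Step 3.* For $\eta\in\mathcal D\cap B_\Gamma$, let $\mathcal E_\eta=\{\theta\in\mathcal E:\theta+\eta\in\Theta\setminus\mathcal E\}$. These sets are thin by Step 2. Since $\mathcal D\cap B_\Gamma$ is dense in $B_\Gamma$, they cover $\mathcal E$ by Step 1. ∎

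**Remark 1.** Without A3, no criterion can work on all graphs. Take binary series that are independent over time, and compare $X_t\to Y_t$ with $X_t\leftarrow U_t\to Y_t$. The first model parametrizes the positive laws of $(X_t,Y_t)$ diffeomorphically. The second parametrization is polynomial and has full rank at the boundary points where $X_t=U_t$, hence almost everywhere. It therefore pulls null sets back to null sets. So whichever null sets of parameters are discarded, some observed law arises from both graphs.

**Theorem 2.** [Necessary condition for a direct or indirect, possibly confounded, cause of $Y$] *Assume A1, A2 and A4. For almost every $\theta$, every cause $X^i$ of $Y$ satisfies (1).*

*Proof.* Since $\preceq$ is transitive, it suffices to treat one arrow $Q_{t-k}\to W_t$ with $Q\ne W$. By Lemma 3, it suffices to show that $Q\preceq W$ on a dense subset of $\Theta$. Throughout, $q$ denotes the value of the parent $Q_{t-k}$.

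**(a) $W$ is continuous.** Let $\mathcal P_M$ be the span of $1,e^w,\dots,e^{Mw}$. Say that $\theta$ has *degree* $M_0$ if every mechanism lies in $\mathcal P_{M_0}$ as a function of each parent argument that is a node of $W$. The tuples of finite degree are dense. Indeed, in each such argument we may take the Bernstein approximation in the variable $(e^w-1)/(e-1)$. This preserves positivity and normalization, and it converges uniformly.

Fix $\theta$ of degree $M_0$, and let $M$ be $M_0$ times the number of children of $W_t$. The functions $e^{jw}$ and $we^{jw}$, for $0\le j\le M$, are linearly independent. So there are continuous functions $\psi_0,\dots,\psi_M$ with
$$\int\psi_j(w)e^{j'w}dw=0,\qquad\int\psi_j(w)\,we^{j'w}dw=\delta_{jj'}\qquad(0\le j,j'\le M).$$
Define $\theta^\varepsilon$ by changing only the mechanism of $W$:
$$\theta_W^\varepsilon(w\mid\mathrm{pa})=\theta_W(w\mid\mathrm{pa})+\varepsilon q\sum_{j=0}^M\psi_j(w)\int e^{jw'}\theta_W(w'\mid\mathrm{pa})\,dw'.$$
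For every $f\in\mathcal P_M$ and all values of the parents,
$$\int f\,\theta_W^\varepsilon\,dw=\int f\,\theta_W\,dw,\qquad\int wf\,\theta_W^\varepsilon\,dw=\int(w+\varepsilon q)f\,\theta_W\,dw.\tag{2}$$
Taking $f=1$ shows that $\theta^\varepsilon\in\Theta$ for small $\varepsilon$. Because $Q\ne W$, the tuple $\theta^\varepsilon$ still has degree $M_0$.

Fix $n\ge1$. Start the process from fixed values in the distant past and run it under $\theta^\varepsilon$ up to time $n$. Consider the expectation of $W_0$, of $W_n$, of $W_0W_n$, or of a bounded function of nodes outside the series $W$. Each is a finite-dimensional integral against a product of mechanisms.

Treat the variables $w_t$ one at a time. As a function of $w_t$, the integrand is a constant multiple of the product of

- the mechanism $\theta_W^\varepsilon(w_t\mid\mathrm{pa})$;
- either $1$ or $w_t$;
- the mechanisms of the children of $W_t$, whose product lies in $\mathcal P_M$ whether they are taken from $\theta$ or from $\theta^\varepsilon$.

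By (2) and Fubini's theorem, we may replace $\theta^\varepsilon_W$ by $\theta_W$ at this node, provided we replace the factor $w_t$, when present, by $w_t+\varepsilon q_{t-k}$. Do this at every node of $W$, and then let the starting time tend to $-\infty$, using Lemma 1(a). We find that $C_Q$ does not depend on $\varepsilon$, and that
$$\mathrm{Cov}_{\theta^\varepsilon}(W_0,W_n)=\mathrm{Cov}_\theta(W_0+\varepsilon Q_{-k},\,W_n+\varepsilon Q_{n-k})\qquad(n\ge1).$$
Thus, up to a term constant in $z$,
$$C_W^{\varepsilon}=C_W+\varepsilon G+\varepsilon^2C_Q ,$$
where $G(z)=\sum_{n\geq0}[\mathrm{Cov}_\theta(W_0,Q_{n-k})+\mathrm{Cov}_\theta(Q_{-k},W_n)]z^n$ is meromorphic by Lemma 1.

Let $z_0$ be a pole of $C_Q$ of order $p$. The coefficient of $(z-z_0)^{-p}$ in $C_W^\varepsilon$ is a quadratic polynomial in $\varepsilon$ with nonzero leading coefficient, so it vanishes for at most two values of $\varepsilon$. There are countably many poles. Hence $Q\preceq W$ holds at $\theta^\varepsilon$ for arbitrarily small $\varepsilon$, which proves density.

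**(b) $W$ is discrete.** By A4, $W\notin\mathrm{an}(Q)$. Fix any $\theta$. Define $\theta^*$ by keeping the mechanisms of $\mathrm{an}(Q)$, setting $\theta_W^*=1+a\,h_W(w)h_Q(q)$ with small $a>0$, and setting all remaining mechanisms equal to 1. Along the segment $\theta^s=\theta^*+s(\theta-\theta^*)$, $0\le s\le1$, the function $C_Q$ does not change.

Under $\theta^*$, the nodes $W_t$ are independent given the series in $\mathrm{an}(Q)$, and $h_W(W_t)$ has conditional mean $a\,h_Q(Q_{t-k})$. So at $s=0$, the function $C_W$ is a positive multiple of $C_Q$ plus a constant. Fix a pole $z_0$ of $C_Q$, of order $p$.

We first show that $\mathrm{ord}_W(z_0)\ge p$ for small $s$. The functions that depend only on the coordinates of $\mathrm{an}(Q)$ form an invariant subspace of $C(E)$. It is complemented, since integrating out the other coordinates is a bounded projection onto it. Accordingly,
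$$P_s=\begin{pmatrix}P'&*\\0&P''_s\end{pmatrix},$$
where $P'$ does not depend on $s$ and has a compact power. At $s=0$ no mechanism depends on a parent outside $\mathrm{an}(Q)$, so $(P_0'')^L=0$. Thus $I-zP_s''$ is invertible for $(s,z)$ near $(0,z_0)$.

Let $b$ be the order of the pole of $(I-zP')^{-1}$ at $z_0$. Then $(z-z_0)^b(I-zP_s)^{-1}$ is holomorphic near $(0,z_0)$. By T8 and Lemma 1(b), so is $(z-z_0)^bC_W$. The coefficient of $(z-z_0)^{-p}$ in $C_W$ is therefore continuous in $s$ near 0, and it is nonzero at $s=0$.

Now take any $s_1\in[0,1]$. By Lemma 1(b), near $(s_1,z_0)$ the function $C_W$ is a quotient of holomorphic functions of $(s,z)$. Either it vanishes identically there, or we can divide out powers of $z-z_0$ and write it as $(z-z_0)^jf_1/f_2$, where neither $f_1(\cdot,z_0)$ nor $f_2(\cdot,z_0)$ vanishes identically. In both cases $\mathrm{ord}_W(z_0)$ is constant on a punctured neighbourhood of $s_1$.

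Since $[0,1]$ is compact and connected, $\mathrm{ord}_W(z_0)$ is constant outside a finite set of $s$. The constant is at least $p$. Discarding a finite set for each pole of $C_Q$ leaves values of $s$ arbitrarily close to 1 for which $Q\preceq W$. This proves density. ∎

**Corollary.** *Under A1–A4 and for almost every $\theta$, a candidate is a cause of $Y$ if and only if it satisfies (1).*

We now state the auxiliary lemmas. Lemmas 1 and 3 assume A1 and A2.

**Lemma 1.** *(a) For each $\theta\in\Theta$, the stationary law exists and is unique. The chain converges to it geometrically in total variation, uniformly in the initial state. The law of a series $Q$ depends only on the mechanisms of $\mathrm{an}(Q)$.*

*(b) Fix $\theta^0\in\Theta$. For every $R>1$ outside a countable set, there are a complex ball $\Omega$ around $\theta^0$, an integer $\nu$ and constants $K$ and $R_+>R$ such that, for all $Q,W$ and $n\ge0$,*
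$$\mathrm{Cov}(Q_0,W_n)=u_QA^nv_W+e_{QW}(n),\qquad |e_{QW}(n)|\le KR_+^{-n}\ \text{ on }\Omega.$$
*Here $A$ is a $\nu\times\nu$ matrix whose eigenvalues have modulus greater than $1/R$. The row $u_Q$, the column $v_W$, the matrix $A$, the remainders $e_{QW}(n)$ and the functional $\pi$ are bounded holomorphic functions of $\theta\in\Omega$.*

*In particular, $\sum_{n\ge0}\mathrm{Cov}(Q_0,W_{n+j})z^n$ extends meromorphically to $\mathbb C$ for each $j\in\mathbb Z$.*

**Lemma 2.** *Let $r$ be a sequence whose generating function is rational and vanishes at infinity. Let $\mu_r$ be the monic polynomial whose roots are the reciprocals of its poles, with multiplicity. For $N\ge\deg\mu_r$ and $j\ge0$, put $H_{N,j}(r)=(r(j+a+b))_{0\le a,b\le N}$. Identify vectors with polynomials of degree at most $N$. Then the kernel of $H_{N,j}(r)$ consists of the multiples of $\mu_r$, so its rank is $\deg\mu_r$.*

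*If $r'$ is a second such sequence and $N\ge\deg\mathrm{lcm}(\mu_r,\mu_{r'})$, then stacking $H_{N,j}(r)$ on $H_{N,j}(r')$ gives rank $\deg\mathrm{lcm}(\mu_r,\mu_{r'})$. This equals the rank of $H_{N,j}(r)$ if and only if $\mu_{r'}$ divides $\mu_r$.*

**Lemma 3.** *The set $\{\theta:Q\preceq W\}$ is Borel. If it is dense in $\Theta$, its complement is negligible.*

**Lemma 4.** *Let $a_1,a_2,\dots$ be functions on an open interval $J$. Suppose each point of $J$ has a complex neighbourhood on which all $a_n$ extend holomorphically and satisfy $|a_n|\le K^n$ for some $K$. Then $Z=\{s\in J:|a_n(s)|^{1/n}\to0\}$ either has length zero or equals $J$.*

Lemma 2 turns condition (1) into a rank comparison. The algorithm below checks (1) on the disc $|z|<R$, where the resolution $R$ is chosen by the user. It needs $d+1$ singular value decompositions and no bound on the lags or on the number of hidden series.

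> **Algorithm 1: PInT**
>
> **Input:** $T$ consecutive observations of each of $Y,X^1,\dots,X^d$; a resolution $R>1$.
> **Output:** the selected candidates.
>
> 1. Set $N=\lceil\sqrt{\log T}\rceil$.
> 2. For each observed $Q$, with sample mean $\bar Q$, compute $\hat c_Q(n)=\frac1{T-n}\sum_{t=1}^{T-n}Q_tQ_{t+n}-\bar Q^2$ and $\hat H_Q=(\hat c_Q(N+a+b))_{0\le a,b\le N}$.
> 3. Let $\mathrm{rk}$ count the singular values greater than $R^{-N}$.
> 4. Select $X^i$ if $\mathrm{rk}\begin{pmatrix}\hat H_Y\\ \hat H_{X^i}\end{pmatrix}=\mathrm{rk}\,\hat H_Y$.

## 3 EXAMPLES

We illustrate the criterion on two graphs where it can be evaluated exactly. Both contain the arrows $X_{t-1}\to X_t$, $Y_{t-1}\to Y_t$, $U_{t-1}\to U_t$ and $U_{t-1}\to Y_t$, with $U$ hidden. In addition:

- $G_1$ contains $X_{t-1}\to Y_t$;
- $G_2$ contains $X_{t-1}\leftarrow V_{t-1}\to Y_t$, with $V$ hidden.

Let all series be binary and coded as $\pm1$; affine recoding does not affect poles. In $G_1$, let the conditional means of $U_t,X_t,Y_t$ given their parents be
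$$uU_{t-1},\qquad aX_{t-1},\qquad bY_{t-1}+\beta U_{t-1}+\gamma X_{t-1},$$
with small nonzero coefficients and distinct $a,b,u$. Then $c_X(n)=a^n$. Stationarity gives $\mathbb E[X_0Y_0]=a\gamma/(1-ab)$ and $\mathbb E[U_0Y_0]=u\beta/(1-ub)$. Iterating the conditional means yields
$$c_Y(n)=\frac{a\gamma^2}{(a-b)(1-ab)}\,a^n+\frac{u\beta^2}{(u-b)(1-ub)}\,u^n+\text{const}\cdot b^n .$$
So $Y$ inherits the pole $1/a$, and (1) holds.

In $G_2$, let $V_t$ be a fair coin. Add $\alpha V_t$ to the conditional mean of $X_t$, and replace $\gamma X_{t-1}$ by $\gamma V_{t-1}$ in that of $Y_t$. Still $c_X(n)=a^n$, but $c_Y(n)$ is now a combination of $u^n$ and $b^n$ only. So (1) fails.

## 4 RESULTS

### 4.1 Consistency

**Theorem 3.** [Consistency of PInT] *Assume A1 and A2, and suppose that no $C_Q$ of an observed series has a pole on $|z|=R$. With probability tending to 1 as $T\to\infty$, Algorithm 1 selects exactly the candidates that satisfy the inequality in (1) on $|z|<R$.*

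*Consequently, under A1–A4 and for almost every $\theta$, it asymptotically misses no cause. Moreover, there is $R_0(\theta)<\infty$ such that for every such $R>R_0(\theta)$ it asymptotically selects exactly the causes.*

*Proof.* Subtract from $C_Q$ its principal parts at the poles in $|z|<R$. This gives $c_Q(n)=r_Q(n)+O(R_+^{-n})$, with $R_+>R$ and $r_Q$ as in Lemma 2.

The series are bounded. By Lemma 1(a), the covariance of $Q_0Q_n$ and $Q_tQ_{t+n}$ decays geometrically in $t-n$. Hence $\mathbb E(\hat c_Q(n)-c_Q(n))^2=O(N/T)$ uniformly for $n\le3N$, and
$$\|\hat H_Q-H_{N,N}(r_Q)\|=O(NR_+^{-N})+O_P(N^{3/2}T^{-1/2})=o_P(R^{-N}).$$

Let $H$ be either $H_{N,N}(r_Y)$ or its stack with $H_{N,N}(r_{X^i})$. Let $\mu$ be $\mu_{r_Y}$ or the least common multiple, respectively, and put $\rho=\deg\mu$. For large $N$, the matrix $H$ has rank $\rho$ by Lemma 2.

Suppose $\rho\geq1$. Let $M_j$ be the analogous matrix built from $H_{\rho,j}$, with its last column deleted. It has full column rank by Lemma 2, and $M_N$ is a submatrix of $H$. Moreover $M_{j+1}=M_j\Lambda$, where $\Lambda$ is the companion matrix of $\mu$. The spectral radius of $\Lambda^{-1}$ is less than $R$. So the $\rho$-th singular value satisfies
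$$R^N\sigma_\rho(H)\ge R^N\sigma_\rho(M_0)/\|\Lambda^{-N}\|\to\infty .$$
By Weyl's inequality, the numerical rank equals $\rho$ with probability tending to 1. This also holds when $\rho=0$. Lemma 2 now gives the first claim.

For the rest, apply the Corollary. Choose for each non-cause a point at which (1) fails, and take $R_0$ larger than the moduli of these finitely many points. ∎

### 4.2 Comparison against SyPI and other CI-based methods

In $G_1$, the candidate $X$ is a direct, unconfounded, single-lag cause of a sink target. The only graph assumption of SyPI that fails is that $U$ be memoryless. This one violation already defeats every CI-based method.

**Theorem 4.** [Conditional independences do not suffice] *The graphs $G_1$ and $G_2$ have the same d-separations among the nodes of $X$ and $Y$, over all times. Hence a procedure that uses only these d-separations, and never reports a non-cause, misses the cause $X$ in $G_1$.*

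*Proof.* Rename $Y_{t+1}$ as $Y_t$, so that $U_t\to Y_t$. Call the link $X_t\to Y_t$ in $G_1$, or $X_t\leftarrow V_t\to Y_t$ in $G_2$, the *crossing* at $t$. It suffices to treat two observed nodes outside a set $Z$ of observed nodes. Recall that they are d-connected given $Z$ if and only if they are joined by an *open walk*, whose colliders lie in $Z$ and whose non-colliders do not. Everything below applies to both graphs.

Let $v\notin Z$ be $X_s$ or $Y_s$, and let $r\ge s$ with $Y_r\neq v$. There is an open walk from $v$ that ends with an arrowhead at $Y_r$. To build it, cross at $s$ if $v=X_s$, and then follow $Y$ forwards. If a node of $Z$ is met before time $r$, turn there into $U$, follow $U$ forwards, and finish with $U_r\to Y_r$.

The only remaining pairs are $(v,X_t)$ with $v$ at a time $s<t$. Let $\tau$ be the latest time before $t$ with $X_\tau\in Z$, or $-\infty$ if there is none.

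(i) Suppose $s>\tau$. Follow $X$ backwards from $X_t$ to $X_s$, and cross if $v=Y_s$. This walk is open.

(ii) Suppose $s\le\tau$ and $Y_r\in Z$ for some $r>\tau$. Follow $X$ backwards to $X_{\tau+1}$, take the walk above from $X_{\tau+1}$ to $Y_r$, and then reverse the walk above from $v$ to $Y_r$. The result is open, since $Y_r$ is a collider on it and $X_{\tau+1}$ is not.

(iii) Suppose $s\le\tau$ and there is no such $r$. A path from $X_t$ to $v$ either passes through $X_\tau$ as a non-collider or uses a crossing later than $\tau$. In the second case its latest $Y$-node is a collider, and neither that node nor any of its descendants lies in $Z$. In both cases the path is blocked.

The answer is therefore always the same in $G_1$ and $G_2$. ∎

### 4.3 Linear systems

Linear models, which Mastakouri et al. (2021) use in their simulations, are not covered by T5. The criterion holds for them by a separate algebraic argument, given in the Appendix.

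**Proposition 1.** *Assume A1 and A3. Let the vector of all series be the stationary solution of $\mathbf Q_t=\sum_{k\ge0}\Phi_k\mathbf Q_{t-k}+\boldsymbol\epsilon_t$, with one free coefficient per arrow and independent white noises of variances $\sigma_Q^2>0$. Put $\Phi(z)=\sum_k\Phi_kz^k$, and assume that $\det(I-\Phi(z))\ne0$ for $|z|\le1$. Outside a proper algebraic set of coefficients and variances, a candidate is a cause of $Y$ if and only if it satisfies (1).*

## 5 DISCUSSION

**No conditioning set:** Condition (1) involves only the two separate autocovariance sequences. Its truth is unaffected by which other series are recorded, by unknown clock offsets, and by additive independent white measurement noise, which changes only $c_Q(0)$. The candidate and the target need not even be recorded during the same period.

**Scope and limitations:** The completeness guarantees compare as follows.

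| | Theorem 2 of Mastakouri et al. (2021) | This paper, continuous series |
|---|---|---|
| Causes found | direct and unconfounded | all |
| Lags | single lag; self-arrows of lag 1 only | arbitrary |
| Target | sink | arbitrary |
| Hidden parents of the target | memoryless, single lag | arbitrary |
| Candidates | arrow $X^i_{t-1}\to X^i_t$ | recurrent |
| Distribution | Markov and faithful | almost every $\theta\in\Theta$ |

The last row is an exchange of assumptions rather than a weakening. We need time-invariant mechanisms, and a faithful model can be exceptional for us. An example is a pair of unrelated series with exactly the same dynamics. Condition (1) also does not report the lag of an effect, or whether it is direct or confounded.

Theorem 3 is asymptotic, and $R_0(\theta)$ is not known in advance. Poles that are close together or far from the origin are hard to estimate. We have run no experiments and make no claim about finite-sample performance. We do not know whether A4 can be dropped, although the proof needs it only for the series after $X^i$ on one path from $X^i$ to $Y$.

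**Comparison with related work:** The problem, and the idea of exploiting a candidate's dependence on its own past, come from Mastakouri et al. (2021). Theorem 4 applies to their method, to its extensions, and to the FCI-type methods cited in Section 1. Geiger et al. (2015) identify linear autoregressions with hidden components under restrictions on the noise or the hidden part. Salehkaleybar et al. (2018) restrict the hidden network of a linear model. Reiter et al. (2024) read separation statements from the rational spectrum of a linear model with exogenous hidden series. Theorems 1 and 2 need neither linearity nor such restrictions.

The principle that an effect carries the dynamics of its causes underlies convergent cross mapping (Sugihara et al., 2012), which rests on Takens' embedding theorem for deterministic systems. It also underlies the dimension-based methods of Benkő et al. (2018) and Telcs et al. (2024). For linear models, Zellner and Palm (1974) relate the autoregressive roots of single components to the determinant of the system, and Cubadda et al. (2009) use the implied univariate models to learn about joint structure. Proposition 1 is a graphical form of that classical relation. Besserve et al. (2021) use a different spectral asymmetry for pairs linked by a deterministic linear filter.

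The analytic tools are also classical. Poles of correlation spectra are the resonances of Pollicott (1985) and Ruelle (1986). Lemma 1 is standard perturbation theory, Lemma 2 is Kronecker's theorem, and Lemma 4 is a Hartogs-type argument. Counting poles through distant Hankel matrices goes back to Hadamard. To our knowledge, the nonparametric equivalence between causation and inclusion of poles is new, as is the perturbation (2) that proves it under feedback.

**Conclusion:** For almost every choice of mechanisms of a continuous-valued stationary system, the observed law determines exactly which recurrent candidates cause the target. This holds for any finite hidden structure, including cases in which conditional independences cannot decide the question.

## References

- Benkő, Z., et al. (2018). Complete inference of causal relations between dynamical systems. arXiv:1808.10806.
- Besserve, M., Shajarisales, N., Janzing, D., and Schölkopf, B. (2021). Cause-effect inference through spectral independence in linear dynamical systems: theoretical foundations. arXiv:2110.15595.
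- Cubadda, G., Hecq, A., and Palm, F. C. (2009). Studying co-movements in large multivariate data prior to multivariate modelling. *J. Econometrics* 148, 25–35.
- Dunford, N., and Schwartz, J. T. (1958). *Linear Operators, Part I*. Interscience.
- Entner, D., and Hoyer, P. O. (2010). On causal discovery from time series data using FCI. *Probabilistic Graphical Models*, 121–128.
- Fesanghary, M. (2026). CEDAR: Causal edge discovery for autoregressive processes. arXiv:2607.20696.
- Geiger, P., Zhang, K., Gong, M., Janzing, D., and Schölkopf, B. (2015). Causal inference by identification of vector autoregressive processes with hidden components. *ICML*. arXiv:1411.3972.
- Gerhardus, A. (2024). Characterization of causal ancestral graphs for time series with latent confounders. *Ann. Statist.* 52. arXiv:2112.08417.
- Gerhardus, A., and Runge, J. (2020). High-recall causal discovery for autocorrelated time series with latent confounders. *NeurIPS*.
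- Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37, 424–438.
- Hunt, B. R., Sauer, T., and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 217–238.
- Malinsky, D., and Spirtes, P. (2018). Causal structure learning from multivariate time series in settings with unmeasured confounding. *PMLR* 92, 23–47.
- Mastakouri, A. A., and Schölkopf, B. (2020). Causal analysis of Covid-19 spread in Germany. *NeurIPS*.
- Mastakouri, A. A., Schölkopf, B., and Janzing, D. (2021). Necessary and sufficient conditions for causal feature selection in time series with latent common causes. *ICML*, PMLR 139, 7502–7511. arXiv:2005.08543.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Murota, K. (2000). *Matrices and Matroids for Systems Analysis*. Springer.
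- Pollicott, M. (1985). On the rate of mixing of Axiom A flows. *Invent. Math.* 81, 413–426.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- Reiter, N.-D., Wahl, J., Gerhardus, A., and Runge, J. (2024). Causal inference on process graphs, Part II: Causal structure and effect identification. arXiv:2406.17422.
- Ruelle, D. (1986). Resonances of chaotic dynamical systems. *Phys. Rev. Lett.* 56, 405–407.
- Salehkaleybar, S., Etesami, J., Kiyavash, N., and Zhang, K. (2018). Learning vector autoregressive models with latent processes. *AAAI*. arXiv:1702.08575.
- Sugihara, G., et al. (2012). Detecting causality in complex ecosystems. *Science* 338, 496–500.
- Telcs, A., Kurbucz, M. T., and Jakovác, A. (2024). Unified causality analysis based on the degrees of freedom. arXiv:2410.19469.
- Zellner, A., and Palm, F. (1974). Time series analysis and simultaneous equation econometric models. *J. Econometrics* 2, 17–54.

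## APPENDIX

**Proof of Lemma 1.** (a) The density of $S_L$ given $S_0$ is a product of mechanisms. It is therefore continuous and strictly positive on the compact set $E\times E$. Doeblin's theorem gives existence, uniqueness and uniform geometric convergence. The series in $\mathrm{an}(Q)$ form a system of the same kind by themselves, and uniqueness for that system gives the last claim.

(b) The operator $P^L$ has a continuous kernel, so it is compact. The nonzero spectrum of $P$ therefore consists of isolated eigenvalues with Riesz projections of finite rank (Dunford and Schwartz, 1958, Section VII.4).

The map $\theta\mapsto P$ is a continuous polynomial. It extends to complex $\theta$ with $\int\theta_Q\,dq=1$, and $P1=1$ still holds there. By (a), the eigenvalue 1 is algebraically simple at $\theta^0$. Near $\theta^0$ its Riesz projection is thus holomorphic and of rank one, with the constants as its range. Writing it as $f\mapsto\pi(f)1$ extends $\pi$ holomorphically.

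Take $R>1$ such that $P$ has no eigenvalue of modulus $1/R$ at $\theta^0$. For some $R_+>R$ and a small ball $\Omega$, the resolvent is uniformly bounded for $1/R_+\le|\lambda|\le1/R$ and $\theta\in\Omega$. Let $\Pi$ be the Riesz projection for the spectrum in $|\lambda|>1/R$. It is holomorphic in $\theta$ and has constant finite rank $\nu$. Moreover,
$$P^n(I-\Pi)=\frac1{2\pi \mathrm i}\oint_{|\lambda|=1/R_+}\lambda^n(\lambda-P)^{-1}d\lambda=O(R_+^{-n}).$$
After shrinking $\Omega$, applying $\Pi(\theta)$ to a basis of the range of $\Pi(\theta^0)$ gives a holomorphic basis of the range of $\Pi(\theta)$. Let $A$ be the matrix of $P$ in this basis. Substituting $P^n=P^n\Pi+P^n(I-\Pi)$ into $\mathrm{Cov}(Q_0,W_n)=\pi(q\,P^n(w-\pi w))$ gives the decomposition.

The generating function is then $u_Q(I-zA)^{-1}v_W$ plus a function holomorphic on $\Omega\times\{|z|<R_+\}$. Since $R$ can be arbitrarily large, it is meromorphic on $\mathbb C$ at $\theta^0$. Shifting $n$ by $j$ only alters finitely many terms and multiplies by a power of $z$. ∎

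**Proof of Lemma 2.** By partial fractions, $r(n)=\sum_\lambda p_\lambda(n)\lambda^n$, where $\lambda\ne0$ and $\deg p_\lambda+1$ is the order of the pole at $1/\lambda$. Let $\sigma$ be the shift of sequences. A polynomial $f$ satisfies $f(\sigma)\sigma^jr=0$ exactly when $\mu_r$ divides $f$.

The vector $H_{N,j}(r)f$ lists the first $N+1$ terms of $f(\sigma)\sigma^jr$. This sequence obeys a recurrence of order $\deg\mu_r\le N$, so it vanishes if those terms do. This identifies the kernel. The kernel of the stacked matrix is the intersection of the two kernels, and the ranks follow by counting dimensions. ∎

**Proof of Lemma 3.** For each integer $j\ge1$, use separability to cover $\Theta$ by the real parts of countably many balls from Lemma 1(b), each with $R>j$. We may take these real parts to lie inside $\Theta$.

On one such real ball, put $r_Q(n)=u_QA^nv_Q$, and likewise for $W$. The generating function of $r_Q$ vanishes at infinity. Its poles are exactly those of $C_Q$ in $|z|<R$, with the same orders. Both $\mu_{r_Q}$ and $\mu_{r_W}$ divide the characteristic polynomial of $A$. By Lemma 2, the inequality $\mathrm{ord}_Q\le\mathrm{ord}_W$ holds on $|z|<R$ if and only if
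$$H_1=H_{\nu,0}(r_W)\quad\text{and}\quad H_2=\begin{pmatrix}H_{\nu,0}(r_W)\\H_{\nu,0}(r_Q)\end{pmatrix}$$
have equal rank. Hence $Q\preceq W$ fails exactly when the ranks differ in one of the balls containing $\theta$. This is a Borel condition.

Now suppose that $Q\preceq W$ on a dense set. The matrices $H_1,H_2$ are analytic on the ball, so each attains its maximal rank on an open dense subset. The intersection of these two subsets contains a point where $Q\preceq W$. The two maximal ranks are therefore equal. As $\mathrm{rank}\,H_1\le\mathrm{rank}\,H_2$, the ranks can differ only where $H_1$ has less than its maximal rank. If there are such points, they lie in the zero set of a minor $f$ that does not vanish identically.

It remains to show that this zero set is negligible. At any zero of $f$, some iterated derivative in the directions $e_k$ is nonzero. Otherwise all derivatives would vanish there, because the $e_k$ have dense span, and $f$ would vanish on the whole ball. Choosing a nonzero derivative of least order shows that the point lies in a set $\{g=0,\ \partial_{e_k}g\ne0\}$, where $g$ is $f$ or one of its iterated derivatives. There are countably many such sets. Each is thin, because it meets every line parallel to $e_k$ in isolated points. ∎

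**Proof of Lemma 4.** Let $J_0$ be the set of points of $J$ all of whose neighbourhoods meet $Z$ in positive length. It is closed in $J$, and it is nonempty if $Z$ has positive length.

Take $s_0\in J_0$ and a small disc $D$ centred at $s_0$, such that the hypothesis holds near $\overline D$. The functions $\phi_n=\frac1n\log|a_n|-\log K$ are nonpositive, and each is subharmonic or identically $-\infty$. For $s$ in either open half of $D$, let $\omega_s$ be the harmonic measure of that half-disc seen from $s$. It has a positive density on the open diameter. By subharmonicity (Ransford, 1995, Chapter 4) and Fatou's lemma,
$$\phi_n(s)\le\int\phi_n\,d\omega_s\le\int_{Z\cap D}\phi_n\,d\omega_s\to-\infty .$$
For real $s\in D$, the sub-mean inequality on a small circle and Fatou's lemma now give $\phi_n(s)\to-\infty$ as well. Thus $D\cap\mathbb R\subset Z$. So $J_0$ is also open and is contained in $Z$. As $J$ is connected, $J_0$ is empty or equals $J$. ∎

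**Proof of Proposition 1.** For a set $\mathcal S$ of series, let $\Delta_{\mathcal S}(z)$ be the corresponding principal minor of $I-\Phi(z)$. Fix $Q$ and restrict the system to $\mathrm{an}(Q)$. Its determinant $\Delta=\Delta_{\mathrm{an}(Q)}$ is the product of the $\Delta_{\mathcal K}$ over the strongly connected components $\mathcal K\subset\mathrm{an}(Q)$ that contain a cycle, counting self-arrows as cycles. Writing $\mathrm{adj}$ for the adjugate of the restricted matrix,
$$\sum_{n\in\mathbb Z}c_Q(n)z^n=\frac{\Psi(z)}{\Delta(z)\Delta(1/z)},\qquad \Psi(z)=\sum_{Q'}\sigma_{Q'}^2\,\mathrm{adj}_{QQ'}(z)\,\mathrm{adj}_{QQ'}(1/z).$$
The terms with $n<0$ sum to a holomorphic function on $|z|>1$. So the poles of $C_Q$ are the poles of this function in $|z|>1$, where $\Delta(1/z)\neq0$. We now treat the parameters as indeterminates.

*Each $\Delta_{\mathcal K}$ is irreducible.* The argument is the usual one for generic determinants (see Murota, 2000). Suppose $\Delta_{\mathcal K}=f_1f_2$. The determinant has degree one jointly in the coefficients of the arrows of $\mathcal K$ that enter a given series, so these coefficients occur in one factor only. Setting all coefficients outside a simple cycle to zero leaves the irreducible polynomial $1-z^\ell\prod a_e$, where the $a_e$ are the coefficients on the cycle and $\ell\ge1$. So the coefficients of a simple cycle also lie in one factor. By strong connectivity, all coefficients lie in the same factor, say $f_1$. Setting them to zero shows that $f_2$ divides 1.

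*No $\Delta_{\mathcal K}$ divides $\Psi$ as a Laurent polynomial in $z$.* Choose a simple cycle in $\mathcal K$ and a shortest path from it to $Q$, starting at $Q'$. Set $\sigma_{Q'}^2$ and the coefficients on the cycle and the path to 1, and set all other parameters to 0. Then $\Psi=1$, whereas $\Delta_{\mathcal K}=1-z^\ell$.

By Gauss's lemma, over the field of rational functions in the parameters, $\Delta_{\mathcal K}$ is coprime to $\Psi$. It is also coprime to the determinant of every other component of the full system, since they involve different parameters. The corresponding Bézout identities, and the positivity of $\deg\Delta_{\mathcal K}$, persist outside a proper algebraic set of parameters. Outside this set, $\mathrm{ord}_Q(z)$ is the multiplicity of $z$ as a root of $\Delta_{\mathrm{an}(Q)}$, for every $Q$.

If $X^i$ causes $Y$, then $\Delta_{\mathrm{an}(X^i)}$ divides $\Delta_{\mathrm{an}(Y)}$, so (1) holds. Otherwise the component $\mathcal K$ of $X^i$ lies outside $\mathrm{an}(Y)$, and it contains a cycle by A3. Any root of $\Delta_{\mathcal K}$ then violates (1). ∎
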